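# On the Existence of Multivariate Gamma Distributions with Given Correlations or Given Bivariate Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-variate gamma distribution of Krishnamoorthy and Parthasarathy with $\nu$ degrees of freedom and associated correlation matrix $R=(r_{ij})$ has gamma marginals, the correlations $r_{ij}^2$, and Kibble's bivariate marginals. For non-integer $\nu$ it need not exist, and we ask whether any distribution has these properties. Let $\theta$ be the fractional part of $\nu$. Gamma marginals with the correlations $r_{ij}^2$ can be realized in every dimension, for every $R$ with smallest eigenvalue at least $\lambda\in[0,1]$, if and only if $(1-\lambda)^2\le 1-\theta(1-\theta)/\nu$. The bivariate marginals can be realized for all these matrices only if $\nu$ is an integer, however close $\lambda<1$ is to one. Finally, the classical distributions with integer $\nu$ form the only family with gamma marginals and correlations $r_{ij}^2$ that is defined for all correlation matrices and is consistent under passage to subvectors.

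## 1. Introduction

Let $R=(r_{ij})$ be a real $(p\times p)$-correlation matrix, possibly singular, and let $\nu=2\alpha>0$. When it exists, the $\Gamma_p(\alpha,R)$-distribution of Krishnamoorthy and Parthasarathy [7] is the distribution with the Laplace transform (Lt)

$$|I_p+RT|^{-\alpha},\qquad T=\operatorname{diag}(t_1,\dots,t_p),\quad t_i\ge0. \tag{1.1}$$

Write $\Gamma_1(\alpha)$ for the distribution with the density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, $x>0$. The components of a $\Gamma_p(\alpha,R)$-vector satisfy

$$X_i\sim\Gamma_1(\alpha),\qquad \operatorname{Corr}(X_i,X_j)=r_{ij}^2. \tag{1.2}$$

More precisely, each pair $(X_i,X_j)$, $i\ne j$, has Kibble's distribution [6], with the Lt

$$\big((1+t_i)(1+t_j)-r_{ij}^2t_it_j\big)^{-\alpha}. \tag{1.3}$$

The distribution (1.3) exists for all $\nu>0$, and (1.1) exists for all integers $\nu$. Royen [12] proved the existence of (1.1) for all real $\nu>[(p-1)/2]$, where $[\,\cdot\,]$ denotes the integer part. Griffiths [5] and Bapat [1] characterized the non-singular matrices for which every $\nu>0$ is possible. In the other direction, $E(X_1\cdots X_p)$ is the $\alpha$-permanent of $R$, and Brändén [2] showed that it can be negative whenever $\nu$ is not an integer (see also Scott and Sokal [13]). So every non-integer $\nu$ fails in some dimension.

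This excludes only the particular formula (1.1). A model for correlated gamma variables often needs no more than (1.2) or (1.3), and another joint distribution might supply these. For a given $\nu$, we call $R$ *correlation-realizable* if some random vector satisfies (1.2), and *pair-realizable* if some random vector has the bivariate marginals (1.3).

The next section determines, for both notions, exactly which lower bounds on the smallest eigenvalue of $R$ guarantee realizability in all dimensions.

- For the correlations there is an explicit threshold, which is positive for non-integer $\nu$ and tends to zero as $\nu\to\infty$ (theorem 2).
- For the pairs no bound below one suffices, unless $\nu$ is an integer (theorem 3).

Both theorems imply the known non-existence of (1.1), while using only two variables at a time. They follow from the inequalities in theorem 1, whose proof also characterizes the family (1.1) (theorem 4). The degrees of freedom for which (1.1) exists in a fixed dimension are not determined here.

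The closest earlier work concerns attainable correlation matrices for uniform and beta marginals; see Devroye and Letac [3], Phillips [10], and Wang and Zhang [15], who also consider shrinkage towards the identity matrix. As in that work, a covariance matrix of low rank is used to force linear relations among the variables. Three further ideas are borrowed. The scaling of eigenvalues in step 2 is that of Olshanski and Vershik [9]. The comparison of leading regression coefficients in step 4 comes from the theory of bivariate Lancaster distributions [4], [14]. Beta factors were used by Mitra [8] to obtain non-Wishart matrices with chi-square quadratic forms.

## 2. Necessary and Sufficient Conditions for Realizability in All Dimensions

Set

$$k=[\nu],\qquad \theta=\nu-k,\qquad c(\nu)=\frac{k+\theta^2}{\nu}=1-\frac{\theta(1-\theta)}{\nu}. \tag{2.1}$$

Thus $0<c(\nu)\le1$, with equality exactly for $\nu\in\mathbb N=\{1,2,\dots\}$.

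Let $(x)_j=x(x+1)\cdots(x+j-1)$. Let $L_0=1$, $L_1(x)=(x-\alpha)/\sqrt\alpha,\dots$ be the orthonormal Laguerre polynomials for $\Gamma_1(\alpha)$, with positive leading coefficients. Rodrigues' formula gives

$$x^N=\sum_{j=0}^Nd_{Nj}L_j(x),\qquad d_{Nj}=(\alpha)_N\,\frac{N(N-1)\cdots(N-j+1)}{\sqrt{j!\,(\alpha)_j}}. \tag{2.2}$$

By Kibble's expansion [6], a pair $(X,X')$ with the Lt (1.3) and $r_{ij}=r$ satisfies

$$E\big(L_j(X)L_j(X')\big)=r^{2j},\qquad j\in\mathbb N. \tag{2.3}$$

**Theorem 1.** Let $J=\{1\}$ or $J=\mathbb N$, and let $\rho_j$, $j\in J$, be real numbers. Suppose that for all $n,p$ and all unit vectors $v_1,\dots,v_p\in\mathbb R^n$, not necessarily distinct, there are $\Gamma_1(\alpha)$-variables $X_1,\dots,X_p$ with

$$E\big(L_j(X_h)L_j(X_i)\big)=\rho_j\langle v_h,v_i\rangle^{2j},\qquad h\ne i,\quad j\in J. \tag{2.4}$$

Then $0\le\rho_j\le1$ for $j\in J$, and

(a) $\rho_1\le c(\nu)$;

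(b) if $J=\mathbb N$, then $\rho_1\le c(\nu)\,\liminf_{j\to\infty}\rho_j^{1/j}$.

**Remark.** The constant $c(\nu)$ is best possible in both parts. See the remarks at the end.

The two existence criteria are consequences of this theorem.

**Theorem 2.** Let $\nu>0$ and $0\le\lambda\le1$. All correlation matrices, of all dimensions, with smallest eigenvalue at least $\lambda$ are correlation-realizable if and only if

$$\lambda\ge\lambda_\nu:=1-\sqrt{c(\nu)}. \tag{2.5}$$

**Theorem 3.** Let $\nu>0$ and $0\le\lambda<1$. All correlation matrices, of all dimensions, with smallest eigenvalue at least $\lambda$ are pair-realizable if and only if $\nu\in\mathbb N$.

The proof of theorem 1 also gives a uniqueness statement.

**Theorem 4.** Fix $\nu>0$. Suppose that a distribution $P_R$ satisfying (1.2) is assigned to every correlation matrix $R$, of any dimension and any rank. Suppose that every subvector of a $P_R$-vector, taken in any order, has the distribution assigned to the corresponding submatrix. Then $\nu\in\mathbb N$ and $P_R=\Gamma_p(\alpha,R)$ for all $R$.

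**Proof of theorem 2.** Let the smallest eigenvalue of $R$ be at least $\lambda_\nu$. Then $R_0=(R-\lambda_\nu I_p)/(1-\lambda_\nu)$ is a correlation matrix, with the off-diagonal elements $r_{ij}/\sqrt{c(\nu)}$.

Take independent $N_p(0,R_0)$-vectors $Y_0,\dots,Y_k$. Independently of these, take independent $\operatorname{Beta}(\theta/2,(1-\theta)/2)$-variables $B_1,\dots,B_p$, with $B_i=0$ if $\theta=0$. Set

$$X_i=\tfrac12\big(B_iY_{0i}^2+Y_{1i}^2+\dots+Y_{ki}^2\big). \tag{2.6}$$

For $\theta>0$ the beta-gamma relation gives $B_iY_{0i}^2/2\sim\Gamma_1(\theta/2)$. Hence $X_i\sim\Gamma_1(\alpha)$ in all cases. Since $EB_i=\theta$, we have for $i\ne j$

$$\operatorname{Cov}(X_i,X_j)=\frac{k+\theta^2}{2}\cdot\frac{r_{ij}^2}{c(\nu)}=\alpha r_{ij}^2 .$$

So (2.5) is sufficient.

Conversely, for any unit vectors $v_1,\dots,v_p$ the correlation matrix

$$R=\lambda I_p+(1-\lambda)\big(\langle v_h,v_i\rangle\big)_{h,i} \tag{2.7}$$

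has smallest eigenvalue at least $\lambda$. If all these matrices are correlation-realizable, then (2.4) holds with $J=\{1\}$ and $\rho_1=(1-\lambda)^2$. Theorem 1(a) gives (2.5). □

**Proof of theorem 3.** For integer $\nu$ use $\Gamma_p(\alpha,R)$. Conversely, suppose that all the matrices (2.7) are pair-realizable. By (2.3), condition (2.4) holds with $J=\mathbb N$ and $\rho_j=(1-\lambda)^{2j}$. Theorem 1(b) gives $(1-\lambda)^2\le c(\nu)(1-\lambda)^2$, and therefore $c(\nu)=1$. □

**Proof of theorem 1.** We construct a positive semi-definite random matrix and express $\rho_1$ by the sum of its squared eigenvalues. We then bound the largest eigenvalue and the partial sums of the eigenvalues.

*Step 1. Random polynomials on the sphere.* Fix $n\ge3$ and a countable dense subset $D=\{u_1,u_2,\dots\}$ of the unit sphere in $\mathbb R^n$. For $q\in\mathbb N$ apply the hypothesis to the family consisting of $q$ copies of each of $u_1,\dots,u_q$.

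For $i\le q$ let $M_N^{(q)}(u_i)$ and $Z_j^{(q)}(u_i)$ be the arithmetic means of $X^N$ and of $L_j(X)$ over the $q$ variables belonging to $u_i$. For $i>q$ set them equal to zero. By Jensen's inequality every absolute moment of each of these means is bounded uniformly in $q$. Along a subsequence, this countable family therefore converges jointly in distribution, together with all mixed moments.

Denote the limits by $M_N(u)$ and $Z_j(u)$. For $u\in D$ they satisfy $Z_0(u)=1$ and

$$M_N(u)=\sum_{j=0}^Nd_{Nj}Z_j(u),\qquad M_N(u)\ge M_1(u)^N\ge0\quad\text{a.s.},\qquad EM_1(u)^N\le(\alpha)_N, \tag{2.8}$$

since the same relations hold for the means. The terms not covered by (2.4) contribute only $O(1/q)$ to the covariances. Thus

$$EZ_j(u)=0,\qquad E\big(Z_j(u)Z_j(v)\big)=\rho_j\langle u,v\rangle^{2j},\qquad u,v\in D,\quad j\in J, \tag{2.9}$$

including the case $u=v$. In particular $\rho_j\ge0$. The bound $\rho_j\le1$ follows from (2.4) and the Cauchy–Schwarz inequality.

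The tensors $u^{\otimes2j}$, $u\in D$, span the space of symmetric tensors of order $2j$, and $\langle u^{\otimes2j},v^{\otimes2j}\rangle=\langle u,v\rangle^{2j}$. By (2.9), every linear relation among these tensors holds almost surely among the $Z_j(u)$. Choosing a basis among them, we obtain for $j\in J$ a random symmetric tensor $U_j$ with

$$Z_j(u)=\langle U_j,u^{\otimes2j}\rangle,\qquad u\in D.$$

This formula extends $Z_j$ to a polynomial on the whole sphere. The tensor $U_j$ has mean zero, and its covariance operator is $\rho_j$ times the identity. Hence

$$E\|U_j\|^2=\rho_j\binom{n+2j-1}{2j}. \tag{2.10}$$

By continuity, (2.9) extends to the whole sphere, and so do the first two relations in (2.8) for $N\in J$. The last relation in (2.8) extends for all $N$ by Fatou's lemma. In particular,

$$M_1(v)=v^TWv\quad(\|v\|=1),\qquad W=\alpha I_n+\sqrt\alpha\,U_1,$$

and $W$ is almost surely positive semi-definite.

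*Step 2. The limit of the eigenvalues.* Let $w_1^{(n)}\ge\dots\ge w_n^{(n)}\ge0$ be the eigenvalues of $2W/n$, with measurably chosen orthonormal eigenvectors $e_1,\dots,e_n$. Set $w_i^{(n)}=0$ for $i>n$. From $E(\operatorname{tr}U_1)^2=\rho_1n$ and (2.10) we get

$$E\Big(\sum_iw_i^{(n)}-\nu\Big)^2=\frac{2\nu\rho_1}{n},\qquad E\sum_i\big(w_i^{(n)}\big)^2=\frac{\nu^2}{n}+\nu\rho_1\frac{n+1}{n}. \tag{2.11}$$

From now on, $n\to\infty$ along a subsequence for which $(w_i^{(n)})_{i\ge1}$ converges in distribution in $\mathbb R^{\mathbb N}$. Call the limit $w_1\ge w_2\ge\dots\ge0$.

By the first formula in (2.11), the variables $(\sum_iw_i^{(n)})^2$ are uniformly integrable. Moreover,

$$\sum_{i>m}\big(w_i^{(n)}\big)^2\le\frac1m\Big(\sum_iw_i^{(n)}\Big)^2 .$$

So no part of the expected sum of squares is lost in the limit, and

$$\sum_iw_i\le\nu\quad\text{a.s.},\qquad E\sum_iw_i^2=\nu\rho_1. \tag{2.12}$$

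Write $s_m=w_1+\dots+w_m$ and $s_0=0$, and define $s_m^{(n)}$ likewise. Suppose that for some constant $\tau\ge0$

$$s_m\le\tau\min(m,\nu)\quad\text{a.s. for all }m. \tag{2.13}$$

Summation by parts then gives

$$\begin{aligned}\sum_iw_i^2&=\sum_m(w_m-w_{m+1})s_m\le\tau\sum_m(w_m-w_{m+1})\min(m,\nu)\\&=\tau\big((1-\theta)s_k+\theta s_{k+1}\big)\le\tau^2\big((1-\theta)k+\theta\nu\big)=\tau^2(k+\theta^2).\end{aligned}$$

With (2.12) this yields $\rho_1\le\tau^2c(\nu)$. It remains to prove (2.13), with $\tau=1$ for part (a) and with $\tau=\liminf\rho_j^{1/(2j)}$ for part (b).

*Step 3. Part (a).* Let $V$ be uniform on the unit sphere and independent of the tensors $U_j$. For fixed $m$ and $n>m$ set

$$S_m=\frac n2\sum_{i=1}^m\langle V,e_i\rangle^2 .$$

This variable is independent of the tensors, and $2S_m/n\sim\operatorname{Beta}(m/2,(n-m)/2)$. Therefore

$$ES_m^N\to(m/2)_N\qquad(n\to\infty). \tag{2.14}$$

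As $W$ is positive semi-definite, $M_1(V)\ge w_1^{(n)}S_1$. By (2.8), (2.14) and Fatou's lemma,

$$Ew_1^N\le(\alpha)_N/(\tfrac12)_N,\qquad N\in\mathbb N .$$

The right side grows at most polynomially in $N$. Thus $w_1\le1$ almost surely. Together with (2.12), this proves (2.13) with $\tau=1$.

*Step 4. Part (b).* Let $J=\mathbb N$ and $\tau=\liminf\rho_j^{1/(2j)}$. We show that $w_1\le\tau$ and $s_m\le\nu\tau$ almost surely.

Evaluating (2.8) at the eigenvector $e_1$ gives

$$\big(nw_1^{(n)}/2\big)^N\le M_N(e_1)\le d_{N0}+\sum_{j=1}^Nd_{Nj}\|U_j\| .$$

Take expectations, divide by $(n/2)^N$ and use (2.10). Only the term $j=N$ can survive as $n\to\infty$. Since $d_{NN}^2=N!(\alpha)_N$ and $(2N)!=4^NN!(\frac12)_N$, we obtain

$$Ew_1^N\le\sqrt{\rho_N\,(\alpha)_N/(\tfrac12)_N}.$$

Taking $N$-th roots gives $w_1\le\tau$ almost surely.

For the partial sums we first show that $Z_l$, $l\ge1$, is asymptotically orthogonal to all polynomials of lower degree. Let $C_{n,d}$ be the Gegenbauer polynomial of degree $d$ for the sphere in $\mathbb R^n$, normalized by $C_{n,d}(1)=1$. Write $x^{2l}=\sum_{d\le2l}\gamma_{n,d}C_{n,d}(x)$. Evaluation at $x=1$ and comparison of the leading coefficients give

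$$\sum_d\gamma_{n,d}=1,\qquad \gamma_{n,2l}=\prod_{i=0}^{2l-1}\frac{n-2+i}{n-2+2i}\to1 .$$

By (2.9) and the addition theorem for spherical harmonics, the harmonic component of degree $d$ of $Z_l$ has expected squared $L^2$-norm $\rho_l\gamma_{n,d}$. So the projection of $Z_l$ onto the polynomials of degree less than $2l$ has expected squared norm $\rho_l(1-\gamma_{n,2l})$, which tends to zero. Consequently

$$E\big(Q_n(V)Z_l(V)\big)\to0 \tag{2.15}$$

whenever $Q_n$ is a polynomial of degree less than $2l$ and $EQ_n(V)^2$ is bounded. The coefficients of $Q_n$ may depend on the tensors.

Now fix $m$ and suppose that $P(s_m>\nu\tau)>0$. Let $\varphi(s)=\min(1,\max(0,s-\nu\tau))$. Then

$$\kappa:=E\varphi(s_m)>0,\qquad \sigma:=\kappa^{-1}E\big(\varphi(s_m)s_m\big)>\nu\tau .$$

Abbreviate $E_n^*(F)=\kappa^{-1}E(\varphi(s_m^{(n)})F)$. By the Cauchy–Schwarz inequality and a further choice of subsequence, all the limits

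$$b_{jl}=\lim_nE_n^*\big(S_m^jZ_l(V)\big),\qquad j,l\ge0,$$

exist and are finite. We need three facts about them.

First, $S_m^j$ has degree $2j$ in $V$. Hence (2.15) gives $b_{jl}=0$ for $l>j$. Also $b_{00}=1$.

Second, again by (2.15), in $b_{jj}$ we may replace $S_m^j$ by any monic polynomial of degree $j$ in $S_m$. Choose the monic Laguerre polynomial for $\Gamma_1(m/2)$, whose squared norm is $j!(m/2)_j$. From (2.14) and $EZ_j(V)^2=\rho_j$ we get

$$|b_{jj}|\le\kappa^{-1}\sqrt{\rho_j\,j!\,(m/2)_j}. \tag{2.16}$$

Third, for fixed symmetric matrices $A,B$ we have

$$E\big((V^TAV)(V^TBV)\big)=\frac{\operatorname{tr}A\operatorname{tr}B+2\operatorname{tr}AB}{n(n+2)}.$$

Given the tensors, the conditional mean of $\sqrt\alpha\,S_mZ_1(V)=S_m(V^TWV-\alpha)$ is therefore

$$\frac n{n+2}\Big(\frac m4\sum_iw_i^{(n)}+\frac12s_m^{(n)}\Big)-\frac{m\nu}4 .$$

With (2.11) it follows that

$$b_{11}/\sqrt\alpha=\sigma/\nu. \tag{2.17}$$

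By (2.2), (2.8) and the first fact, we have for all $N$

$$\mu_j(N):=\lim_n\frac{E_n^*\big(S_m^jM_N(V)\big)}{(\alpha)_N}=\sum_{l=0}^jb_{jl}\,\frac{N(N-1)\cdots(N-l+1)}{\sqrt{l!\,(\alpha)_l}} .$$

Thus $\mu_j$ is a polynomial in $N$ of degree at most $j$, and $\mu_0=1$. The variables $\varphi(s_m^{(n)})$, $S_m$ and $M_N(V)$ are non-negative, so Hölder's inequality gives $\mu_1(N)^j\le\mu_j(N)$. Divide by $N^j$ and let $N\to\infty$. By (2.16) and (2.17),

$$\Big(\frac\sigma\nu\Big)^j\le\frac{b_{jj}}{\sqrt{j!\,(\alpha)_j}}\le\kappa^{-1}\sqrt{\rho_j\,(m/2)_j/(\alpha)_j},\qquad j\in\mathbb N .$$

Taking $j$-th roots and the lower limit gives $\sigma\le\nu\tau$, a contradiction. Hence $s_m\le\nu\tau$ almost surely, and (2.13) holds. □

**Proof of theorem 4.** By Kolmogorov's extension theorem there is a process $X(v)$ on the unit sphere of $\mathbb R^n$ whose finite-dimensional distributions are those assigned to the Gram matrices. Apply the tensor argument of step 1 directly to $Z_1(v)=L_1(X(v))$. It gives a positive semi-definite matrix $W$ with $X(v)=v^TWv$ almost surely for each $v$. The distribution of $W$ is orthogonally invariant.

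Steps 2 and 3 apply to this $W$ with $\rho_1=1$. They give $0\le w_i\le1$, $\sum w_i\le\nu$ and $E\sum w_i^2=\nu$. So almost surely every $w_i$ is $0$ or $1$, and their sum is $\nu$. Hence $\nu\in\mathbb N$. By (2.11), along the chosen subsequence,

$$\delta_n:=\sum_{i\le\nu}|w_i^{(n)}-1|+\sum_{i>\nu}w_i^{(n)}\to0\quad\text{in probability}.$$

By invariance we may take $(e_1,\dots,e_n)$ Haar distributed and independent of the eigenvalues. Given the eigenvalues, the conditional mean of

$$\Big|\,v^TWv-\tfrac n2\sum_{i\le\nu}\langle v,e_i\rangle^2\Big|$$

is then at most $\delta_n/2$.

Choose unit vectors $v_1,\dots,v_p$ with Gram matrix $R$. The $\nu$ vectors $(\sqrt n\langle v_h,e_i\rangle)_{h\le p}$, $i\le\nu$, converge jointly in distribution to independent $N_p(0,R)$-vectors. Thus the distribution of $(v_h^TWv_h)_{h\le p}$ converges to $\Gamma_p(\alpha,R)$. This distribution equals $P_R$ for every $n\ge p$. □

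**Some further remarks.** The vector (2.6), with $R_0$ the Gram matrix of the $v_i$, satisfies (2.4) for all $j$, with $\rho_1=c(\nu)$. This proves the sharpness stated after theorem 1.

To verify it, let $G=Y_{0i}^2/2$ and $\theta>0$. The conditional mean, given $G$, of the Laguerre polynomial of degree $l$ for $\Gamma_1(\theta/2)$ at $B_iG$ is a polynomial of degree $l$ in $G$. It is orthogonal to all lower powers of $G$, because $B_iG$ and $(1-B_i)G$ are independent. Hence it is a multiple of the Hermite polynomial of degree $2l$ in $Y_{0i}$. By the addition formula for Laguerre polynomials, $E(L_j(X_i)\mid Y_0,\dots,Y_k)$ is then a linear combination of products of Hermite polynomials of total degree $2j$. Mehler's formula gives (2.4).

For a non-singular $R$ with smallest eigenvalue $\lambda$, theorem 2 provides gamma marginals with the correlations $r_{ij}^2$ for every real $\nu\ge1/(4\lambda(2-\lambda))$, whatever the dimension. The minimum of $c(\nu)$ over $\nu\ge1$ is $c(\sqrt2)=2\sqrt2-2$. So the smallest eigenvalue bound which serves for all $\nu\ge1$ and all dimensions is $1-\sqrt{2\sqrt2-2}=0.0898\ldots$

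The proofs use compactness and give no bound for the first dimension in which realizability fails. For $\nu<1$ there are explicit examples. Take $r_{hi}=\cos(\pi(h-i)/p)$, $p\ge5$. Then (1.2) forces

$$X_i=A+A_1\cos(2\pi i/p)+A_2\sin(2\pi i/p),\qquad EA^2=\alpha^2+\alpha/2,\quad E(A_1^2+A_2^2)=\alpha .$$

Non-negativity of all $X_i$ requires $A\ge(A_1^2+A_2^2)^{1/2}\cos(\pi/p)$, and therefore $\nu\ge\cos(2\pi/p)$. For general non-integer $\nu$, we leave open the smallest dimensions in which the two kinds of realizability fail.

Finally, the distribution function $G_p$ of (2.6) satisfies, for every $\nu>0$ and every dimension, the weak form of the inequality considered in [11] and [12]:

$$G_p(x_1,\dots,x_p)\ge G_{p_1}(x_1,\dots,x_{p_1})\,G_{p-p_1}(x_{p_1+1},\dots,x_p),\qquad x_1,\dots,x_p>0. \tag{2.18}$$

The factors on the right are the two marginal distribution functions. Given the $B_i$, the two events are symmetric convex sets in the Gaussian variables, so Royen's Gaussian correlation inequality [11] applies. The two conditional probabilities depend on disjoint groups of the independent $B_i$, and integration over the $B_i$ gives (2.18).
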